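# Exact asymptotics of iterative singular value thresholding with the fraction function penalty

Claude

*Autonomous unpublished manuscript*

**Abstract** The iterative singular value thresholding algorithm (ISVTA) minimizes a least squares term plus the non-convex fraction function of the singular values. This objective need not be coercive. The existing general theory assumes bounded iterates and gives upper bounds on the rate. We determine the leading term of every ISVTA sequence, for all measurement maps, data and starting points. For step sizes $0<\mu<\|\mathcal A\|_2^{-2}$, the sequence either becomes constant or has one of the forms
$$X^*+q^k(D+o(1)),\qquad X^*+k^{p}(D+o(1))\ \ (p<0),\qquad k^{p}(D+o(1))\ \ (0<p<\tfrac12).$$
Here $D\ne0$, $0<q<1$, and $p$ lies in a finite set of rational numbers independent of the starting point. All four cases occur. This is an analogue of Thom's gradient conjecture for a non-smooth discrete algorithm, both at finite points and at infinity. With the first two cases merged into linear convergence, the classification holds for every non-negative lower semicontinuous semialgebraic penalty. For ISVTA it then extends to a step size bound that cannot be increased.

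## 1 Introduction

The affine matrix rank minimization problem (ARMP) models matrix completion, system identification and related recovery tasks [1]. Given a linear map $\mathcal A:\mathbb R^{m\times n}\to\mathbb R^d$, with $m\le n$, and a vector $b$, it reads
$$(\mathrm{ARMP})\qquad \min_X\ \operatorname{rank}(X)\quad\text{s.t.}\quad \mathcal A(X)=b .$$
Since the problem is NP-hard, the rank is usually replaced by the nuclear norm $\|X\|_*$ or by a concave function of the singular values. Cui, Peng, Li, Zhang and Yu [2] studied the model
$$\min_X\ \|\mathcal A(X)-b\|_2^2+\lambda P_a(X),\qquad P_a(X)=\sum_{i=1}^m\rho_a(\sigma_i(X)),\quad \rho_a(t)=\frac{a|t|}{a|t|+1},\tag{1}$$
where $\lambda,a>0$. Up to scaling, $P_a$ is the transformed Schatten-1 penalty of [3]. Their algorithm ISVTA is
$$X^{k+1}\in\arg\min_Z\big\{\|Z-B_\mu(X^k)\|_F^2+\lambda\mu P_a(Z)\big\},\qquad B_\mu(X)=X+\mu\mathcal A^*(b-\mathcal A(X)).\tag{2}$$

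Write $L=\|\mathcal A\|_2^2$. The convergence theorem of [2] (Theorem 7 in the arXiv version) asserts that, for $0<\mu<1/L$, the objective decreases, the steps tend to zero, and $X^k$ converges to a stationary point. Its proof concerns only accumulation points, and the theorem is restated in that weaker form in [4]. Because $P_a$ is bounded, accumulation points need not exist; see Section 5.2.

The strongest general results come from the Kurdyka–Łojasiewicz inequality. A *bounded* sequence converges [5], and the Łojasiewicz exponent gives an upper bound on its error [6,7]. Rank stabilization and further conditional convergence results for matrix completion appear in [8,9]. Boundedness is still assumed in recent work on saturating spectral penalties [10]. For weakly convex penalties, descent is known to persist for some larger steps [11,12]. These results do not describe unbounded sequences. For degenerate data they also give neither the true rate nor the direction of approach.

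We remove the boundedness assumption and replace the upper bounds by asymptotic equalities. For $0<\mu<1/L$, every sequence (2) that is not eventually constant satisfies
$$X^k=X^*+q^k(D+o(1)),\quad\text{or}\quad X^k=X^*+k^{p}(D+o(1)),\quad\text{or}\quad X^k=k^{p}(D+o(1)),$$
with $D\neq0$ (Theorem 3). No genericity, non-degeneracy or isometry condition is needed. In particular, the iterates always have a limiting direction, and their leading term never contains a logarithmic factor. If the geometric case is weakened to linear convergence, the result holds for all
$$0<\mu<\mu^*:=\max\Big\{\frac1L,\ \frac{2}{L+\lambda a^2}\Big\},\tag{3}$$
and $\mu^*$ cannot be increased (Theorem 4).

The closest earlier results concern continuous time. Kurdyka, Mostowski and Parusiński [13] proved Thom's conjecture that a convergent analytic gradient trajectory has a limiting secant direction. Grandjean [14] treated trajectories of smooth semialgebraic functions that go to infinity. Choi and Hung [15] obtained directions and exact rates for analytic evolution equations. The Łojasiewicz inequality alone does not imply such conclusions [16].

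We take from [13] the finite set of characteristic exponents, the control function "objective gap divided by a power of the radius", and the use of a Łojasiewicz inequality for that function. The obstacle in our setting is the discretization error. For a non-smooth, non-convex objective, the standard bound on this error is as large as the decrease that has to be measured. Lemma 7 overcomes it by comparing a step with a *second* step on the same semialgebraic curve of steps. We know of no earlier result of this kind for non-convex proximal gradient iterations.

Section 2 collects preliminary facts. Section 3 proves that the direction converges, and Section 4 derives the classification. Section 5 gives examples, and Section 6 concludes.

## 2 Thresholding steps and semialgebraic arcs

We write $|\cdot|$ for the Frobenius norm. The notation $u\lesssim v$ means $u\le Kv$ for a constant $K$ independent of the step considered, and $u\asymp v$ means $u\lesssim v\lesssim u$.

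Most of the argument applies to any proper, lower semicontinuous, semialgebraic function $Q:\mathbb R^{m\times n}\to[0,+\infty]$ in place of $\lambda P_a$. Put
$$C(X)=\|\mathcal A(X)-b\|_2^2+Q(X),\qquad f=\tfrac\mu2\,C,\qquad S=I-\mu\mathcal A^*\mathcal A .$$

**Definition 1** Let $T(X)=\arg\min_Z\{|Z-B_\mu(X)|^2+\mu Q(Z)\}$. A *step* is a pair $(X,Y)$ with $Q(X)<\infty$ and $Y\in T(X)$. For a step we write $\Delta=X-Y$ and $g=S\Delta$. A *thresholding sequence* satisfies $X^{k+1}\in T(X^k)$, with ties broken arbitrarily. A point $X$ is *stationary* if $X\in T(X)$.

The set of steps is semialgebraic by the Tarski–Seidenberg theorem. Fix $\kappa\in[0,1]$ such that either $\kappa=1$ or $\mu Q+\kappa|\cdot|^2$ is convex. Except in Theorem 4, we assume
$$c_0:=2-\kappa-\mu L>0.\tag{4}$$
Then $\|S\|\le1$ and $S+(1-\kappa)I\succeq c_0I$. The operator $S$ itself may be indefinite.

For the fraction function, $a|t|-\rho_a(t)$ is even and $C^2$, with second derivative in $[0,2a^2]$. An absolutely symmetric convex function of the singular values is a convex function of the matrix [17]. Hence
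$$P_a=a\|\cdot\|_*-H,\tag{5}$$
where $H$ and $a^2|\cdot|^2-H$ are convex. In particular, $\nabla H$ is Lipschitz. For $Q=\lambda P_a$ we take $\kappa=\min\{1,\lambda\mu a^2\}$, and then (4) is equivalent to (3).

The following descent estimate is standard; compare [5,12].

**Lemma 1** *For every step and every matrix $W$,*
$$f(Y+W)\ge f(Y)+\langle g,W\rangle-\tfrac12\langle SW,W\rangle+\tfrac{1-\kappa}2|W|^2.\tag{6}$$
*In particular,*
$$f(X)-f(Y)\ge\tfrac{c_0}2|\Delta|^2.\tag{7}$$
*If a curve $Z$ passes through $Y$, and both $Z$ and $f\circ Z$ are differentiable there, then*
$$(f\circ Z)'=\langle g,Z'\rangle.\tag{8}$$

*Proof* Up to a constant, $\frac12|Z-B_\mu(X)|^2+\frac\mu2Q(Z)$ equals $f(Z)+\frac12\langle S(Z-X),Z-X\rangle$. This function is minimal at $Y$, and it is $(1-\kappa)$-strongly convex if $\kappa<1$. That gives (6), and $W=\Delta$ gives (7). By (6), the function $f(Z)-\langle g,Z\rangle+|Z-Y|^2$ is minimal at $Y$, which gives (8). ∎

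We use semialgebraic choice and the Puiseux expansion [18,19]. The latter says the following. Let $\varphi$ be a semialgebraic map of one variable $t$ that is not eventually zero as $t\downarrow0$, or as $t\to\infty$. Then $\varphi$ is eventually smooth, and
$$\varphi(t)=t^\alpha(\varphi_0+o(1)),\qquad t\varphi'(t)=\alpha\varphi(t)+o(|\varphi(t)|),\qquad \alpha\in\mathbb Q,\ \varphi_0\ne0.\tag{9}$$
Thus a bounded $\varphi$ has a limit and satisfies $t\varphi'\to0$. If $\varphi\to0$, then $|\varphi|=O(|t\varphi'|)$. A positive semialgebraic function tending to $0$ or $\infty$ along a semialgebraic curve is eventually strictly monotone, so it can serve as the parameter.

**Lemma 2** *Let $h>0$ and $\varphi$ be semialgebraic functions on a semialgebraic set $\mathcal P$. Call a semialgebraic curve in $\mathcal P$ along which $h\to0$ an $h$-arc.*

1) *If $\inf h=0$, an $h$-arc exists. Hence a semialgebraic condition that holds eventually on every $h$-arc holds wherever $h$ is small enough.*
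2) *If $\varphi$ is eventually bounded on every $h$-arc, then $\varphi$ is bounded wherever $h$ is small enough.*
3) *If $\varphi\to0$ on every $h$-arc, then $|\varphi|\le h^\omega$ for all small rational $\omega>0$, wherever $h$ is small enough.*

*Proof* We may assume $\inf h=0$. Then the range of $h$ contains an interval $(0,t_0)$. Let $M(t)=\sup_{h=t}|\varphi|$. Choose, semialgebraically in $t$, a point with $h=t$ and $|\varphi|\ge\min\{M(t)/2,1/t\}$. These points form an $h$-arc. Applying this to the set where a condition fails proves 1). If $\varphi$ is bounded on the chosen arc, then eventually $M\le2|\varphi|$ there. This gives 2) and, with (9), also 3). ∎

**Lemma 3** *Let $\Phi_k>0$ be non-increasing and $0<\beta\le\frac12$. If $z_k\ge0$ satisfies $z_k\lesssim(\Phi_{k-1}-\Phi_k)\Phi_k^{\beta-1}$ and $z_k^2\lesssim\Phi_{k-1}$, then $\sum_{j>k}z_j\lesssim\Phi_k^\beta$.*

*Proof* Use the first bound when $\Phi_{k-1}\le2\Phi_k$ and the second otherwise. In both cases $z_k\lesssim\Phi_{k-1}^\beta-\Phi_k^\beta$. ∎

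## 3 The limiting direction of a thresholding sequence

Fix a thresholding sequence and let $f^*=\lim f(X^k)$. If $f(X^k)=f^*$ for some $k$, then by (7) the sequence is eventually constant. We exclude that case throughout this section.

For a step put
$$e=f(Y)-f^*,\qquad e^-=f(X)-f^*.$$
We consider only steps with $e>0$, and "arc" means $e$-arc. A subscript $k$ refers to the step $(X^{k-1},X^k)$. Estimates for steps are asserted for small $e$, and estimates along the sequence for large $k$.

We begin with the usual Łojasiewicz length argument, carried out in the chordal metric.

**Lemma 4** *There are $K>0$ and a rational $\theta\in(0,\frac12]$ such that one of the following holds.*

- *Finite case: $|X^k-X^*|\le Ke_k^\theta$, where $X^*$ is stationary and $f(X^*)=f^*$.*
- *Escaping case: $|X^k|^{-1}\le Ke_k^\theta$.*

*Proof* Parametrize an arc of steps by $e$. By (8), $e=\langle g,eY'\rangle\le|\Delta|\,|eY'|$, so $\Delta\ne0$. By (9), $|eY'|/(1+|Y|^2)\to0$, whether or not $Y$ is bounded. Lemma 2 therefore gives
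$$|\Delta|(1+|Y|^2)\ge e^{1-\theta}.$$
By (7), Lemma 3 applies to $\Phi_k=e_k$ and $z_k=|\Delta_k|/(1+|X^k|^2)$.

Since $\Delta_k\to0$, the number $z_k$ is comparable to the chordal distance between $X^{k-1}$ and $X^k$. So $X^k$ converges in $\mathbb R^{m\times n}\cup\{\infty\}$, and its chordal distance from the limit is $O(e_k^\theta)$.

If the limit $X^*$ is finite, pass to the limit in
$$|X^k-B_\mu(X^{k-1})|^2+\mu Q(X^k)\le|Z-B_\mu(X^{k-1})|^2+\mu Q(Z).$$
Lower semicontinuity gives $X^*\in T(X^*)$, and the choice $Z=X^*$ gives $Q(X^k)\to Q(X^*)$. ∎

In the escaping case set $X^*=0$. For a step write
$$x=X-X^*,\qquad y=Y-X^*,\qquad r=|y|,\qquad v=|\Delta|/r,\qquad\tau=\log(e^-/e).$$
Let $\mathcal P_0$ consist of the steps with $0<r\le Ke^\theta$ in the finite case, and of those with $r^{-1}\le Ke^\theta$ in the escaping case. It contains all late steps of the sequence.

**Lemma 5**

1) *Every arc of steps on which $r\downarrow0$ or $r\to\infty$ has an exponent $\ell\in\mathbb Q\setminus\{0\}$ with*
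$$e\asymp r^\ell,\qquad\langle g,y\rangle=\ell e+o(r|\Delta|).\tag{10}$$
*For arcs in $\mathcal P_0$ we have $|\ell|\le1/\theta$, with $\ell>0$ in the finite case and $\ell<0$ in the escaping case.*

2) *On $\mathcal P_0$, we have $e\lesssim r|\Delta|$ and $\tau\ge\log(1+cv)$ for some $c>0$.*

3) *There is a finite set $\mathcal L\subset\mathbb Q$, depending only on $(\mathcal A,b,Q,\mu)$, that contains the exponent of every arc in 1) on which $|\langle g,y\rangle|\gtrsim r|\Delta|$.*

*Proof* 1) By (9), $y=e^\alpha(y_0+o(1))$ with $\alpha\ne0$. By (8), $e=\langle g,ey'\rangle=\alpha\langle g,y\rangle+o(r|\Delta|)$. Take $\ell=1/\alpha$. On $\mathcal P_0$ we have $\alpha\ge\theta$ or $\alpha\le-\theta$, according to the case.

2) The first bound follows from (10) and Lemma 2. It gives $|\Delta|^2/e\gtrsim v$, so the second follows from (7).

3) Let $\mathcal L$ be the set of real $\ell$ with the following property. For some matrix $X^*$, some real $f^*$ and some $\varepsilon>0$, the function
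$$h=e+\min\{r,1/r\}+|\langle g,y\rangle/e-\ell|$$
has infimum zero on the steps with $e,r>0$ and $|\langle g,y\rangle|\ge\varepsilon r|\Delta|$. The set $\mathcal L$ is semialgebraic, and by (10) it contains the exponents in question.

Conversely, for $\ell\in\mathcal L$ choose an $h$-arc. The proof of (10) is valid for any $X^*$ and $f^*$, and shows that $\ell$ is the exponent of this arc. So $\mathcal L\subset\mathbb Q$. A semialgebraic set of reals containing no interval is finite. ∎

**Definition 2** We use two subsets of $\mathcal P_0$.

- The *slow family* consists of the steps with $v\le\varepsilon$, where $\varepsilon>0$ is a small constant fixed in Lemma 6.
- A *geometric family* is defined only in the finite case with $\mu L<1$. For a constant $K_1$, it consists of the steps with $r^2\le K_1e$ and $v\le K_1$. Here we put $\varepsilon=K_1^{-2}$.

A step in either family is *radial* if $|\langle g,y\rangle|\ge\varepsilon r|\Delta|$.

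We measure radii by $\nu(z)=\langle Sz,z\rangle^{1/2}$. The next lemma shows that this is legitimate on both families, even if $S$ is indefinite. Put
$$\nu=\nu(y),\qquad t=\nu(x)/\nu(y),\qquad w=x-ty,\qquad s=|w|/|\Delta|.$$
Expanding the quadratic forms gives
$$(t^2-1)\nu^2=2\langle g,y\rangle+\langle S\Delta,\Delta\rangle,\tag{11}$$
$$\langle Sw,w\rangle=2t\big(t\nu^2-\nu^2-\langle g,y\rangle\big),\qquad\langle g,w\rangle=\frac{1+t}{2t}\langle Sw,w\rangle.\tag{12}$$

**Lemma 6** *On a geometric family, and on the slow family if $\varepsilon$ is small enough,*
$$\nu(x)\asymp|x|,\qquad\nu\asymp r,\qquad t\asymp1,\qquad|t-1|\lesssim v\lesssim\tau,\qquad s\lesssim1,$$
*and*
$$t\langle Sw,w\rangle+(1-\kappa)|w|^2\ge\tfrac{c_0}2|w|^2.\tag{13}$$
*In a geometric family all steps are radial. In the slow family every non-radial step satisfies*
$$|\log t|\le\theta\tau/2.\tag{14}$$

*Proof* Consider first the slow family. We claim that $\langle Sy,y\rangle\gtrsim r^2$, uniformly for small $\varepsilon$. This is clear if $\mu L<1$. In the escaping case it holds because $\mathcal A(Y)$ is bounded, as $Q\ge0$, while $r\to\infty$.

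In the remaining case $\kappa<1$. Add (6) for $(X,Y)$ with $W=-y$ to (6) for $(X^*,X^*)$ with $W=y$. This gives $\langle Sy,y\rangle\ge(1-\kappa-\varepsilon)r^2$ and proves the claim. Since $|x-y|\le\varepsilon r$, we also have $\langle Sx,x\rangle\gtrsim|x|^2$.

By (11), $|t-1|\lesssim v\le\varepsilon$, and $|t-1|\lesssim\varepsilon v$ for non-radial steps. By Lemma 5, $v\lesssim\tau$. These constants do not depend on $\varepsilon$. A small $\varepsilon$ therefore gives (13) and (14).

In a geometric family, $S\succ0$ and $e\asymp r^2\asymp r|\Delta|$ by Lemma 5. So every arc has exponent $2$. By (10) and Lemma 2,
$$\langle g,y\rangle\ge e\ge K_1^{-2}r|\Delta|.$$
Thus the steps are radial. By (11), $0\le t-1\lesssim v$, and (13) follows. Lemma 5 gives $v\lesssim\tau$.

In both families, $w=\Delta-(t-1)y$ gives $s\lesssim1$. ∎

The next lemma is the central estimate. It says that $e/\nu^\ell$ decreases in a radial step, up to a small error, by an amount that controls the change of direction.

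**Lemma 7** *In either family, the radial steps split into semialgebraic classes $\mathcal P_\ell$, $\ell\in\mathcal L$. For some rational $\omega>0$, the steps in $\mathcal P_\ell$ satisfy*
$$|\langle g,y\rangle-\ell e|\le e^{1+\omega},\qquad e\asymp\nu^\ell\asymp r|\Delta|,\tag{15}$$
$$e^-\ge t^\ell e+\tfrac{c_0}4|w|^2-e^\omega|\Delta|^2.\tag{16}$$

*Proof* On an arc of radial steps, $\langle g,y\rangle/e$ tends to the exponent, which lies in $\mathcal L$. By Lemma 2, this ratio is within $e^\omega$ of $\mathcal L$. Define $\mathcal P_\ell$ by the nearest element $\ell$. Every arc in $\mathcal P_\ell$ has exponent $\ell$, so (15) follows from (10), radiality and Lemma 2.

To prove (16), we apply Lemma 2 to the positive part of $(t^\ell e+\frac{c_0}4|w|^2-e^-)/|\Delta|^2$. It then suffices to prove (16) on each arc in $\mathcal P_\ell$ with an error $o(|\Delta|^2)$.

Parametrize such an arc by $\nu$. Given its step with parameter $\nu$, mark with a tilde the step *on the same arc* with parameter $t\nu$. This step exists near the end of the arc because $t\asymp1$.

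The functions $y/\nu$, $e/\nu^\ell$ and $g/\nu^{\ell-1}$ are bounded. So they converge, and their derivatives with respect to $\log\nu$ tend to zero. Since $|\log t|\lesssim|\Delta|/r$ and $e\asymp r|\Delta|$, we obtain
$$\tilde y=ty+o(|\Delta|),\qquad\tilde e=t^\ell e+o(|\Delta|^2),\qquad\tilde g=t^{\ell-1}g+o(|\Delta|).$$
Apply (6) to the marked step with $W=x-\tilde y=w+o(|\Delta|)$. Using the second identity in (12), we get
$$e^-\ge t^\ell e+\tfrac12\big(t^{\ell-2}(1+t)-1\big)\langle Sw,w\rangle+\tfrac{1-\kappa}2|w|^2-o(|\Delta|^2).$$
If $\ell=2$, the factor $t^{\ell-2}(1+t)-1$ equals $t$. If $\ell\ne2$, the bounded quantity $v\asymp\nu^{\ell-2}$ tends to zero. Then $t\to1$, and the factor equals $t+o(1)$. In both cases (13) gives the required bound. ∎

We record two consequences. Dividing (16) by $t^\ell e$ and using $|\Delta|^2/e\asymp v\lesssim\tau$ gives, for a constant $K_2$,
$$\tau-\ell\log t\ge-K_2e^\omega\tau\qquad\text{on }\mathcal P_\ell.\tag{17}$$
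Along the sequence these errors are summable, because
$$e_k^\omega\tau_k\le\omega^{-1}(e_{k-1}^\omega-e_k^\omega).\tag{18}$$

**Theorem 1** *Suppose that all late steps lie in the slow family, or that all lie in one geometric family. Then $y_k/\nu_k$ has finite length and converges to some $\Theta$ with $\nu(\Theta)=1$. Moreover, $e_k/\nu_k^\ell\to F_*\in(0,\infty)$ for some $\ell\in\mathcal L$, and the following hold.*

1) *If $\ell\ne2$, then $\nu_k^{2-\ell}/k\to\ell(\ell-2)F_*>0$.*
2) *For a geometric family, $\ell=2$ and $(1+2F_*)^k\nu_k$ has a finite positive limit.*

*Proof* **Step 1: only one exponent persists.** If all late steps were non-radial, (14) would give $|\log\nu_k|\le\frac\theta2|\log e_k|+O(1)$. This contradicts Lemma 4. So some classes are visited infinitely often.

Their exponents have the same sign. Let $\ell$ be the one of largest modulus. Choose $\ell'$ of that sign, with modulus smaller than $|\ell|$ and larger than that of every other recurring exponent. Put $J_k=e_k/\nu_k^{\ell'}$. Then
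$$\log\frac{J_{k-1}}{J_k}=\tau_k-\ell'\log t_k=\frac{\ell'}{\ell}(\tau_k-\ell\log t_k)+\Big(1-\frac{\ell'}\ell\Big)\tau_k.$$
By (14) and (17), this is non-negative for late non-radial steps and for late steps in $\mathcal P_\ell$.

By (15), $J_k\to0$ along the visits to $\mathcal P_\ell$. Along the visits to any other recurring class, $J_{k-1}\gtrsim J_k\to\infty$. After a late visit to $\mathcal P_\ell$, induction therefore shows that $J_k\le1$ forever and that no other class is visited.

**Step 2: a decreasing control function.** Put $F=e/\nu^\ell$. For radial steps, divide (16) by $t^\ell\nu^\ell\asymp r|\Delta|$ to obtain
$$F_{k-1}-F_k\ge c\,s_k^2v_k-K_3e_k^\omega v_k$$
with constants $c,K_3>0$. For non-radial steps, (14) and $|\ell|\le1/\theta$ give $F_{k-1}\ge F_k\exp(\tau_k/2)$.

By (18), $F_k$ converges to some $F_*$. Radial steps recur and have $F_k\asymp1$, so $F_*>0$. Define
$$\hat s_k=\begin{cases}s_k+e_k^{\omega/2},&\text{for a radial step},\\1,&\text{otherwise},\end{cases}\qquad\Phi_k=F_k-F_*+Ne_k^\omega .$$
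For a large constant $N$, the preceding bounds and (18) give
$$\Phi_{k-1}-\Phi_k\gtrsim\hat s_k^2v_k,\qquad\Phi_k\asymp|F_k-F_*|+e_k^\omega.\tag{19}$$
The second relation holds because $F_k-F_*+\frac N2e_k^\omega$ also decreases to zero, and hence is non-negative.

**Step 3: a Łojasiewicz inequality for $F$.** On $\mathcal P_\ell$ put $h=|F-F_*|+e^\omega$. Parametrize an $h$-arc by $\nu$, let a dot denote $\nu\,d/d\nu$, and put $u=y/\nu$. Then $\dot u\to0$. Also $\langle Sy,\dot u\rangle=0$, because $\langle Su,u\rangle=1$. Since $g=Sw+(t-1)Sy$, equations (8) and (15) give
$$\frac{\dot F}F=\frac{\langle g,y\rangle}e-\ell+\frac{\nu\langle Sw,\dot u\rangle}e=O(e^\omega)+o(s).$$
On the arc $F\to F_*$, so $|F-F_*|=O(|\dot F|)$. Hence $h/(s+e^{\omega/2})\to0$. Lemma 2 yields $\beta\in(0,\frac12]$ with $s+e^{\omega/2}\ge h^{1-\beta}$ for small $h$. Therefore, for all late steps,
$$\hat s_k\gtrsim\Phi_k^{1-\beta}.\tag{20}$$
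By (19), (20) and the boundedness of $v_k$, Lemma 3 applies to $z_k=\hat s_kv_k$. It gives
$$\sum_k\hat s_kv_k<\infty.\tag{21}$$
Since
$$\Big|\frac{y_{k-1}}{\nu_{k-1}}-\frac{y_k}{\nu_k}\Big|=\frac{|w_k|}{\nu_{k-1}}\lesssim\hat s_kv_k,$$
the directions have finite length and converge.

**Step 4: the rate for $\ell\ne2$.** Put $U_k=\nu_k^{2-\ell}$ and $\Gamma=\ell(\ell-2)F_*$. On radial steps $v_k\asymp1/U_k$, and this quantity is bounded. So $\ell>2$ in the finite case, while $\ell<0$ in the escaping case. In both cases $U_k\to\infty$ and $\Gamma>0$.

For a radial step, (11) and (15) give $t_k^2=1+(2\ell F_*+o(1))/U_k$. As $U_{k-1}=t_k^{2-\ell}U_k$, it follows that
$$U_k-U_{k-1}=\Gamma+o(1).$$
For a non-radial step, $|U_k-U_{k-1}|\lesssim v_kU_k$. We also have $1\lesssim v_kU_k$, because $e_k\lesssim r_k|\Delta_k|$. By (21), the $v_k$ are summable over non-radial steps. Altogether,
$$(1+\xi_k)U_k=U_{k-1}+\Gamma+o(1),\qquad\sum|\xi_k|<\infty.$$
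Let $\Pi_k$ be the product of the factors $1+\xi_j$ from a fixed late index up to $k$. It has a positive limit, and
$$\Pi_kU_k-\Pi_{k-1}U_{k-1}=\Pi_{k-1}(\Gamma+o(1)).$$
Summation gives $U_k/k\to\Gamma$.

**Step 5: the rate for a geometric family.** Here $\ell=2$, all steps are radial, and $v_k\asymp1$. So $\sum\hat s_k<\infty$ by (21). The first identity in (12), together with (15), (19) and (20), gives
$$t_k=1+\frac{\langle g_k,y_k\rangle}{\nu_k^2}+\frac{\langle Sw_k,w_k\rangle}{2t_k\nu_k^2}=1+2F_*+O(\hat s_k).$$
Since $\nu_{k-1}=t_k\nu_k$, assertion 2) follows by taking products. ∎

## 4 Convergence analysis without boundedness

We first treat a general penalty. Write $C^*=\lim C(X^k)$.

**Theorem 2** *Let $Q\ge0$ be proper, lower semicontinuous and semialgebraic, and assume (4). Every thresholding sequence satisfies exactly one of the following.*

1) *It converges to a stationary point $X^*$, and $|X^k-X^*|^2\lesssim C(X^k)-C^*\lesssim\gamma^k$ for some $\gamma\in(0,1)$ and all large $k$.*
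2) *$X^k=X^*+k^p(D+o(1))$, where $X^*$ is stationary and $p<0$.*
3) *$X^k=k^p(D+o(1))$, where $0<p<\frac12$ and $\mathcal A(D)=0$.*

*In 2) and 3), $p$ belongs to a finite subset of $\mathbb Q$ depending only on $(\mathcal A,b,Q,\mu)$. Moreover $\langle SD,D\rangle>0$, and*
$$C(X^k)-C^*\sim\frac{2p^2\langle SD,D\rangle}{\mu(1-2p)}\,k^{2p-1}.\tag{22}$$

*Proof* An eventually constant sequence satisfies 1). For any other sequence we use the notation of Section 3 and distinguish three cases.

*The finite case with $\liminf e_k/r_k^2>0$.* Lemma 5 gives $e_k\lesssim r_k|\Delta_k|\lesssim e_k^{1/2}|\Delta_k|$. By (7), $e_k\lesssim e_{k-1}-e_k$. This proves 1).

*The finite case with $\liminf e_k/r_k^2=0$.* We show that all late steps are slow. The exponents of the slow family satisfy $\ell\ge2$, since $e\lesssim r|\Delta|\lesssim r^2$ there. For a step in $\mathcal P_\ell$, write
$$\tau-2\log t=\tfrac2\ell(\tau-\ell\log t)+\big(1-\tfrac2\ell\big)\tau.$$
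By (14) and (17), every slow step thus satisfies $\tau-2\log t\ge-K_2e^\omega\tau$. By (18), $e_k/\nu_k^2$ grows by at most a factor $2$ over any late run of consecutive slow steps. By Lemma 6, $e_k/r_k^2$ grows over such a run by at most a fixed factor $K_4\ge1$.

By (7), there is $\delta>0$ such that $e_{k-1}\le\delta r_{k-1}^2$ implies $|\Delta_k|\le\varepsilon r_k$. Choose a late $k_0$ with $e_{k_0}/r_{k_0}^2\le\delta/K_4$. By induction, every subsequent step is slow. Theorem 1 applies, and $\liminf e_k/r_k^2=0$ forces $\ell>2$.

*The escaping case.* Here $\Delta_k\to0$ and $r_k\to\infty$, so all late steps are slow. Theorem 1 applies with $\ell<0$.

In the last two cases put $p=1/(2-\ell)$ and $D=\Gamma^p\Theta$, where $\Gamma=\ell(\ell-2)F_*$. Then $y_k/k^p\to D$ and $\langle SD,D\rangle=\Gamma^{2p}$. Since $\ell p=2p-1$,
$$e_k\sim F_*(\Gamma k)^{2p-1}=\frac{p^2}{1-2p}\langle SD,D\rangle\,k^{2p-1},$$
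which is (22). In the escaping case $\mathcal A(X^k)$ is bounded, so $\mathcal A(D)=0$. ∎

For $\mu<1/L$, Theorem 2 covers hard thresholding, singular value projection, SCAD, MCP and Schatten penalties with rational exponent. It covers the nuclear norm for $\mu<2/L$. With $\mathcal A=0$, it applies to the proximal point algorithm.

For the fraction function, case 1) can be resolved further. The reason is that the iterates cannot approach their limit superlinearly without reaching it.

**Lemma 8** *Let $Q=\lambda P_a$ and $\mu L<1$. If $X^k\to X^*$ and the sequence is not eventually constant, then $|X^{k-1}-X^*|\lesssim|X^k-X^*|$.*

*Proof* By (5), the optimality condition for (2) is
$$\tfrac{\lambda\mu a}2N_k=B_\mu(X^{k-1})-X^k+\tfrac{\lambda\mu}2\nabla H(X^k),\qquad N_k\in\partial\|X^k\|_*.$$
The same relation holds at $X^*$ with some $N_*\in\partial\|X^*\|_*$. Subtracting gives
$$\tfrac{\lambda\mu a}2(N_k-N_*)=Sy_{k-1}+O(r_k).\tag{23}$$

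We claim that some $\tilde N_k\in\partial\|X^*\|_*$ satisfies $|\tilde N_k-N_k|\lesssim r_k$. For a compact singular value decomposition $Z=U\Sigma V^T$, the subdifferential is [20]
$$\partial\|Z\|_*=\{UV^T+(I-UU^T)W(I-VV^T):\ \|W\|_2\le1\}.$$
Let $j=\operatorname{rank}X^*$, and let $Z_k$ be the rank-$j$ truncation of $X^k$. The formula shows that $N_k\in\partial\|Z_k\|_*$, and we have $|Z_k-X^*|\le2r_k$. The matrices $UV^T$, $UU^T$ and $VV^T$ are smooth functions on the manifold of rank-$j$ matrices. Replacing $Z_k$ by $X^*$ while keeping $W$ proves the claim.

Suppose now that $r_k/r_{k-1}\to0$ along a subsequence. We may assume $y_{k-1}/r_{k-1}\to E$ with $|E|=1$. For every $N\in\partial\|X^*\|_*$, monotonicity gives $\langle N_{k-1}-N,y_{k-1}\rangle\ge0$. Since $N_{k-1}\to N_*$, it follows that $\langle N-N_*,E\rangle\le0$.

Take $N=\tilde N_k$, divide by $r_{k-1}$ and use (23). In the limit, $\langle SE,E\rangle\le0$. This contradicts $S\succ0$. ∎

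We can now state the main result.

**Theorem 3** *Let $\mathcal A\ne0$, $b$, $X^0$ and $\lambda,a>0$ be arbitrary, and let $0<\mu<\mu^*$. Let $\{X^k\}$ be generated by ISVTA, and let $C$ be the objective in (1). Then:*

1) *$C(X^k)$ is non-increasing, and $\sum_k|X^{k+1}-X^k|^2<\infty$.*

2) *If $\mu<1/L$, exactly one of the following holds, where $X^*$ is stationary and $D\ne0$:*
   - *(a) $X^k=X^*$ for all large $k$;*
   - *(b) $X^k=X^*+q^k(D+o(1))$ with $0<q<1$, and $C(X^k)-C^*\sim\frac{1-q}{\mu q}\langle SD,D\rangle\,q^{2k}$;*
   - *(c) $X^k=X^*+k^p(D+o(1))$ with $p<0$;*
   - *(d) $X^k=k^p(D+o(1))$ with $0<p<\frac12$, $\mathcal A(D)=0$ and $\operatorname{rank}D\le C^*/\lambda$.*

   *In (c) and (d), formula (22) holds, and $p$ lies in a finite set of rational numbers independent of $X^0$.*

3) *If $1/L\le\mu<\mu^*$, the same holds with (a) and (b) replaced by R-linear convergence to a stationary point.*

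*Proof* Part 1) follows from (7). Theorem 2 gives cases (c) and (d) and part 3), apart from the rank bound. For that bound, note that $\sigma_i(X^k)\to\infty$ for $i\le\operatorname{rank}D$. Hence $C^*\ge\lambda\operatorname{rank}D$.

It remains to treat case 1) of Theorem 2 when $\mu<1/L$ and the sequence is not eventually constant. Then $r_k^2\lesssim e_k$, and $v_k$ is bounded by Lemma 8. So all late steps lie in a geometric family. Theorem 1 gives (b) with $q=1/(1+2F_*)$. The formula for the objective follows from $e_k\sim F_*\nu_k^2$. ∎

In particular, ISVTA converges whenever $\ker\mathcal A$ contains no non-zero matrix of rank at most $C(X^0)/\lambda$. We next show that the step size bound is sharp.

**Theorem 4** *For all $L,\lambda,a>0$ and every $\mu>\mu^*$, there is a problem with $m=n=d=1$ and $\|\mathcal A\|_2^2=L$ that has an ISVTA sequence with $X^{k+1}-X^k\not\to0$.*

*Proof* Let $\mathcal A(x)=\sqrt L\,x$. By [2, Lemma 2], the scalar thresholding function $\eta$ is odd and vanishes below a threshold $t^*$. For $z>t^*$, the value $x=\eta(z)>0$ satisfies
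$$z=x+\frac{\lambda\mu a}{2(1+ax)^2}.$$
If $\lambda\mu a^2\le1$, then $t^*=\lambda\mu a/2$ and $x\to0$ as $z\downarrow t^*$. Otherwise $\eta$ jumps at $t^*$. In both cases $(z-t^*)/x\to1-\kappa$. The hypothesis $\mu>\mu^*$ means that $1-\kappa<\mu L-1$.

Suppose $\mu L\le2$. For $z$ slightly above $t^*$ we then have
$$0<z-(\mu L-1)x<t^*.$$
Choose $b$ so that $B_\mu(0)=z$. Then $B_\mu(x)=z-(\mu L-1)x$, and the iterates from zero are $0,x,0,x,\dots$

If $\mu L>2$, take $b=0$. Since $\eta(z)-z$ is bounded, the iterates from a large starting point grow geometrically in modulus. ∎

## 5 Examples

The following examples show that each case of Theorem 3 occurs with $\mu<1/L$.

### 5.1 Scalar problems

Let $m=n=1$, $\mathcal A=1$, $a=1$, $\lambda=8$ and $\mu<1/8$. The iteration map is continuous and non-decreasing. By (8), positive iterates satisfy
$$(1-\mu)(X^{k-1}-X^k)=\tfrac\mu2C'(X^k).$$

Take $b=2$. A sufficiently small $X^0\ge0$ is mapped to the stationary point $0$, which is case (a). For $x>0$,
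$$C'(x)=\frac{2(x-1)^2(x+2)}{(1+x)^2}.$$
So from $X^0>1$ the iterates decrease to $1$, with $X^k-1\sim\frac{4(1-\mu)}{3\mu k}$. This is case (c) with $p=-1$.

Take $b=13/4$. Then $C'(3)=0$ and $C''(3)=7/4$. From $X^0>3$ we obtain case (b) with $q=(1-\mu)/(1-\mu/8)$.

### 5.2 A matrix completion problem with escaping iterates

Low-rank approximation with a missing entry is known to be ill-posed already in size $2\times2$ [21]. We adapt that idea. Let $a=1$, $\lambda=4$, $0<\mu<1$, and
$$C(X)=(X_{11}+1)^2+(X_{12}-2)^2+(X_{21}-2)^2+4P_1(X).$$
We claim that, for a non-empty open set of starting points,
$$X^k=(6\mu k)^{1/3}\left[\begin{pmatrix}0&0\\0&1\end{pmatrix}+o(1)\right].\tag{24}$$

Use the coordinates $z=X_{22}$, $u_1=X_{12}$, $u_2=X_{21}$ and $\xi=X_{11}-u_1u_2/z$. For $C\le6$ and large $z$, the variables $\xi,u_1,u_2$ are bounded. The ratio $\sigma_1/z=1+O(z^{-2})$ is analytic in $(\xi,u_1,u_2,1/z)$, and $\sigma_2=|\xi|z/\sigma_1$. Hence
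$$C=5+\xi^2+2\xi+4\rho_1(\xi)+\sum_{i}(u_i-2)^2+\frac{2(1+\xi)u_1u_2-4}{z}+O(z^{-2}).\tag{25}$$
The remainder is $z^{-2}$ times a smooth function of $(\xi,|\xi|,u_1,u_2,1/z)$. Since $\xi^2+2\xi+4\rho_1(\xi)\ge|\xi|$, we get
$$C\ge5+\frac4z+\frac{|\xi|}2+\frac12\sum_i(u_i-2)^2-O(z^{-2}).\tag{26}$$

Fix a large $Z$, and start in the open set $\{z>2Z,\ C<5+1/Z\}$. This set is non-empty by (25). By (26), no iterate has $z\in[Z,2Z]$. By (7), the steps are shorter than $Z$. So $z_k>2Z$ for all $k$, and (26) keeps $(\xi,u_1,u_2)$ close to $(0,2,2)$.

Apply (8) to the curve through $X^k$ on which only $z$ varies. Since $(g_k)_{22}=z_{k-1}-z_k$ and $g_k\to0$,
$$z_k-z_{k-1}=\frac{\mu}{2z_k^2}\Big(2(1+\xi)u_1u_2-4+O(1/z_k)+o(1)\Big).$$
The bracket is eventually close to $4$, so $z_k\to\infty$.

Applying (8) in the variables $u_i$ now gives $u_i\to2$. For small $\xi\ne0$, the derivative of (25) in $\xi$ has modulus at least $1$. As $g_k\to0$, this forces $\xi=0$ for large $k$. Thus $z_k^2(z_k-z_{k-1})\to2\mu$, which proves (24).

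This is case (d) with $p=1/3$. It also shows that part 3) of [2, Theorem 7] is false without a further hypothesis. Here $C(X^k)-5\sim4(6\mu k)^{-1/3}$, in agreement with (22).

## 6 Conclusions

In the step size range of [2], every ISVTA sequence terminates, converges at an exact geometric rate, converges at an exact power rate, or escapes at an exact power rate along a low-rank direction in $\ker\mathcal A$. In the last three cases it has a limiting direction. With the first two cases merged, the classification extends up to the sharp bound $\mu^*$ and to general semialgebraic penalties.

The results concern fixed $\lambda$ and $a$, so they do not cover the adaptive rules of [2,4]. We have not settled the endpoint $\mu=\mu^*$. We also do not know whether the fitted values $\mathcal A(X^k)$ always converge in the escaping case.
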